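# A Memory Threshold for the Convergence Time of Quantized Gossip Consensus on Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantized gossip consensus is possible on every digraph with a globally reachable node. We determine how much memory makes it fast on all these digraphs. The nodes are identical, know a bound $N$ on the network size, have inputs in a fixed range, and communicate one way along uniformly activated edges. Convergence means that the values and the transmitted messages become constant almost surely. If the nodes toss fair coins, then $(1+o(1))\log_2\log_2 N$ bits per node are necessary and sufficient for a mean convergence time polynomial in $N$. With a fixed fraction fewer bits, every algorithm needs mean time $N^{(1-o(1))N}$ on some fixed digraph, which matches the memoryless algorithm of Cai and Ishii in the exponent. Under the same assumptions, with at least five input values, we also prove that polynomial-time quantized averaging on strongly connected digraphs requires $\log_2\log_2N-O(1)$ bits.

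## I. INTRODUCTION

In quantized gossip, nodes with integer values try to agree by exchanging finite messages over randomly activated links [3]. Cai and Ishii [2] studied links that carry information in one direction only. They showed that a memoryless algorithm, called **QC**, reaches consensus exactly when the digraph has a *globally reachable* node, that is, a node with a directed path to every other node. We call such digraphs *rooted*. They also solved averaging on strongly connected digraphs by means of auxiliary "surplus" variables. In [1] they obtained polynomial time bounds for complete digraphs and left general topologies open.

Simple rules can be exponentially slow on digraphs, as is known for linear iterations [5]. The main question is therefore whether auxiliary variables can remove the slowdown, and how many bits they need. On strongly connected digraphs, consensus is reached quickly by spreading the largest input. On rooted digraphs this fails, because the globally reachable nodes may never hear of the largest input. The other nodes must give up their values without knowing whom to follow.

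We answer this question for algorithms whose transmitted messages eventually become constant. Let $K$ bound the numbers of states and messages, and let $\beta$ be the smallest positive probability in the update rules. For a fixed input range and a known size bound $N$, we prove three results.

1. If $K\log(K/\beta)=o(\log N)$, every consensus algorithm has mean convergence time at least $N^{(1-o(1))N}$ on some rooted digraph. **QC** never needs more than $N^{(1+o(1))N}$.
2. There is a consensus algorithm with $K\log(K/\beta)=O(\log N)$ whose mean convergence time is polynomial in $N$ on all rooted digraphs. A version with fair coins uses $O(\log N)$ states.
3. If there are at least five input values, $K\le\frac16\log_2N$, and $\beta\ge2^{-N^{1/3}}$, every averaging algorithm has mean convergence time $N^{\Omega(N)}$ on some strongly connected digraph.

Polynomial bounds for quantized gossip on general undirected graphs are given in [4]. The closest work on rooted digraphs is that of Charron-Bost and Moran [7] on stabilizing consensus [6]. Their MinMax algorithms need no size bound, and can converge in a linear number of synchronous rounds on a fixed rooted digraph, but their counters grow without bound. Our communication model is a randomized form of the immediate transmission model of [8]. The time and memory bounds for population protocols in [9], [10] concern two-way interactions. The lower bounds for following a source in [11], [12] concern memoryless rules on complete graphs. Fast approximate averaging on digraphs is possible if a positive error probability is allowed [13]; here it is not.

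To prove the consensus lower bound, we use the correctness of an arbitrary algorithm to build a ring that holds its value and suppresses the messages that could change it. A preliminary step, which produces many copies of every state, is an elementary relative of Doty's density lemma [14]. Our fast algorithm combines the minimum and maximum variables of [7] with the separated time scales of the forest-fire model [15]. The use of rare transitions in place of memory goes back at least to [16]. For averaging we use linear invariants, a standard tool for Petri nets [17], to show that every small algorithm transports a hidden nonnegative surplus.

### A. Setup and Organization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes and no selfloops. An edge $(j,i)$ carries messages from $j$ to $i$. Each node has an input in $\{m,\dots,M\}$, where $m<M$ are fixed integers. Logarithms are to base 2.

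*Assumption* 1. At each step one edge is activated, uniformly at random and independently of the past.

*Assumption* 2. All nodes run the same algorithm, which may depend on $m$, $M$, and a bound $N\ge n$. It has a state set $Q$ and a message set $\Sigma$, each of size at most $K$. The input of a node determines its initial state, and each state has an integer *value*. When $(j,i)$ is activated, two updates take place.

- *Send:* node $j$ draws a message and a new state from a distribution that depends only on its state.
- *Reception:* node $i$ draws a new state from a distribution that depends only on its state and the message.

Let $\beta$ be the smallest positive probability in these distributions. The algorithm *uses fair coins* if $\beta\ge1/2$.

The *convergence time* $T$ is the first time after which no value changes and each node sends the same message at all its transmissions. We will require $T<\infty$ almost surely. This follows the definition of convergence in [1], except that variables that are never transmitted may keep changing. It excludes, for example, algorithms in which a token circulates forever.

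A finite sequence of steps, including the outcomes of its random draws, is *feasible* if it has positive probability. A feasible sequence of $t$ steps has probability at least

$$(\beta/n)^{2t}.\tag{1}$$

Section II proves the lower bound for consensus, and Section III gives the matching algorithm. Section IV treats averaging, and Section V concludes. Three auxiliary proofs are in the Appendix.

## II. LOWER BOUND FOR QUANTIZED CONSENSUS

### A. Problem Formulation

An algorithm *solves consensus up to size $N$* if the following holds almost surely, for every rooted digraph with at most $N$ nodes and all inputs: $T<\infty$, all final values are equal, and the final value is $u$ whenever all inputs are $u$.

An example is **QC** [2], in which the state, the value and the message coincide. A receiver that disagrees with the sender moves at least one unit towards the sender's value, without passing it.

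*Problem* 1. Find a lower bound on the worst-case mean convergence time that holds for all consensus algorithms with given $K$ and $\beta$.

*Theorem* 1. Let Assumptions 1 and 2 hold. For each $\varepsilon\in(0,1/10)$ there is $N_0$ with the following property. If an algorithm solves consensus up to size $N\ge N_0$ and

$$K\log(K/\beta)\le\varepsilon\log N,\tag{2}$$

then for some rooted digraph with $N$ nodes and some inputs,

$$\mathbb E[T]\ge N^{(1-10\varepsilon)N}.$$

The leading constant in the exponent is best possible, by the following bound. Its proof is in the Appendix.

*Proposition* 1. Under Assumption 1, **QC** satisfies $\mathbb E[T]\le2(M-m)N^5(2N)^N$ on every rooted digraph with at most $N$ nodes.

### B. Preliminaries on States and Classes

In this section we use only the inputs $m$ and $m+1$. Their initial states must differ, so $K\ge2$. Call these two states *obtainable*. A state is also obtainable if it results from an obtainable state by a send, or by receiving a message that an obtainable state can send. No other state ever occurs, and we delete the others from $Q$.

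The first lemma produces every state in many places at once. Its proof is in the Appendix.

*Lemma* 1. Consider disjoint sets of nodes, called *layers*, each with $4^KW$ nodes in each of the two initial states and no other nodes. Suppose that:

- each layer has a *parent* layer, possibly itself, and all edges from the parent to the layer are present, apart from selfloops;
- each layer is the parent of at most two layers;
- each node of a layer has an edge to a node outside the layers.

Then there is a feasible sequence after which every layer has at least $W$ nodes in each state of $Q$. Its length is at most the total number of nodes in the layers.

For nonempty $S\subseteq\Sigma$, form a digraph on $Q$ whose edges are all possible sends and all possible receptions of messages in $S$. An *$S$-class* is a strongly connected component of this digraph that no edge leaves. Define

$$\Phi(S):=\{\sigma\in\Sigma:\ \text{some state in an $S$-class can send }\sigma\}.$$

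This set is nonempty.

Suppose that a node has an outgoing edge, that each of its in-neighbors sends one fixed message forever, and that these messages form the set $S$. Then the node almost surely enters an $S$-class, stays in it, and makes every transition of that class infinitely often.

### C. A Ring That Holds Its Value

To delay **QC**, it suffices to connect the root to the other nodes by a long path, and to send the wrong value frequently to every node of the path. A general algorithm may have states that ignore these messages and carry a warning along the path. We therefore need a set $U$ of messages with $\Phi(U)\subseteq U$, so that it already contains every such warning. We also need a network that produces $U$ without being disturbed by it.

*Lemma* 2. Let an algorithm solve consensus up to size $N\ge4K8^K$. Then there are an integer $b$, a digraph $\mathcal P$, and a nonempty set $D_\lambda\subseteq\Sigma$ for each vertex $\lambda$ of $\mathcal P$, such that:

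(1) $\mathcal P$ has at most $K2^K$ vertices and a cycle through all of them; loops are allowed.

(2) $D_\lambda$ is the union of the sets $\Phi(D_\mu)$ over the in-neighbors $\mu$ of $\lambda$.

(3) Within each $D_\lambda$-class, all states have value $b$ and all sends carry the same message.

(4) $\Phi(D_*)\subseteq D_*$ for some vertex $*$.

*Proof.* For nonempty $S\subseteq\Sigma$, put $S^1:=S$ and $S^{a+1}:=S^a\cup\Phi(S^a)$. This increasing sequence is constant from its first repetition on. Since $|\Sigma|\le K$,

$$\Phi(S^K)\subseteq S^K.\tag{3}$$

We run the algorithm on a test digraph. Each of its layers has $4^K$ nodes with each input. The first layer $\Lambda_0$ is a complete digraph. It is followed by $2^K$ blocks, numbered $r=0,1,\dots$, of $K$ layers each. The *source* of a block is the layer immediately before it. The in-neighbors of a node in a block are all nodes of the source and of the earlier layers of that block. Finally, every node has an edge to one extra node. This digraph is rooted and has at most $4K8^K$ nodes, so the algorithm is correct on it.

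Apply Lemma 1 with $W=1$. The parent of $\Lambda_0$ is itself, and the parent of every other layer is the preceding one. Every layer now contains every state.

The configuration of $\Lambda_0$ is a finite Markov chain by itself. Bring it into a closed communicating class, using only its internal edges and its edges to the extra node. Every transition of this class recurs almost surely. Since $T<\infty$, each node of $\Lambda_0$ has a single message and a single value throughout the class. Let $S_0$ be the set of these messages, and let $b$ be the common value.

Treat the other layers in order, leaving each one idle until its turn. Suppose that the in-neighbors of the current layer now send fixed messages, forming a set $S$. By a feasible sequence, bring every node of the layer into an $S$-class. Every $S$-class is then occupied, because the layer contained every state. Each node will almost surely make all transitions of its class infinitely often. Correctness therefore forces each $S$-class to have only the value $b$ and only one message. Thus the nodes of the layer send fixed messages, forming the set $\Phi(S)$, and the induction continues.

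Put $S_{r+1}:=\Phi(S_r^K)$. We have shown that layer $a$ of block $r$ receives exactly the set $S_r^a$, and that all these sets have property (3) of the lemma.

There are fewer than $2^K$ nonempty subsets of $\Sigma$, so $S_r=S_{r'}$ for some $r<r'<2^K$. Let the vertices of $\mathcal P$ be the layers of blocks $r,\dots,r'-1$, each labeled by the set it receives. Keep their connections, but make the last layer of block $r'-1$ the source of block $r$. Properties (1)–(3) follow. By (3), the last layer of any block can serve as the vertex $*$. ∎

Fix a positive integer $W$. Replace each vertex of $\mathcal P$ by a layer with $4^KW$ nodes of each input. Replace each edge by all edges between the corresponding layers, apart from selfloops. We call this strongly connected digraph the *ring*. Its size satisfies

$$R\le2K8^KW.\tag{4}$$

Give each ring node an edge to a *sink*, that is, an additional node with no outgoing edges. Call a node of layer $\lambda$ *ready* if its state lies in a $D_\lambda$-class. Write $U:=D_*$.

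*Lemma* 3. There is a feasible sequence of at most $KR$ steps after which all ring nodes are ready, and each message in $U$ is the message of at least $W$ of them. Afterwards every ring node keeps the value $b$ and its message, as long as the only messages entering the ring are messages of $U$ delivered to layer $*$.

*Proof.* Apply Lemma 1, choosing parents along the cycle of $\mathcal P$. Each $D_\lambda$-class now contains at least $W$ nodes of layer $\lambda$. Ready nodes remain in their classes when they send.

By Lemma 2 (2), an unready node of layer $\lambda$ can receive any message of $D_\lambda$ from a ready in-neighbor. It can also send to the sink. Hence it can be made ready in at most $K-1$ steps. Do this for every unready node.

From then on, layer $\lambda$ receives only messages of $D_\lambda$, so no node leaves its class. The claims follow from Lemma 2 (2) and (3). ∎

### D. Analysis of Convergence Time

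For each $\sigma\in U$, select $W$ ring nodes that send $\sigma$ after the sequence of Lemma 3. Call the selected nodes *feeders*. Add sinks so that there are $W$ in total, and add a path

$$v_0\to v_1\to\dots\to v_d.$$

Each of $v_1,\dots,v_d$ has an edge from every feeder and an edge to every sink. One *exit edge* leads from $v_d$ to a node of layer $*$. The resulting digraph $\mathcal G(W,d)$ has $n=R+W+d+1$ nodes, and $v_0$ is globally reachable.

Give $v_0$ an input $u\in\{m,m+1\}$ different from $b$. Give the other new nodes the input $m$. Put

$$H:=\big((K+1)/\beta\big)^K.$$

*Proposition* 2. Under the hypothesis of Lemma 2, let $W\ge5H$ and $n\le N$. Then on $\mathcal G(W,d)$,

$$\mathbb P\big[T>(W/H)^d\big]\ge\tfrac12(\beta/n)^{2KR}.$$

*Proof.* The node $v_0$ receives nothing. Its successive states therefore have the same law as when all inputs are $u$. Hence its final value, and that of every node, is $u$ almost surely.

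By (1), the execution begins with the sequence of Lemma 3 with probability at least $(\beta/n)^{2KR}$. Condition on this event and restart time at zero.

For $j\ge1$, call $v_j$ ready if its state lies in a $U$-class. Regard $v_0$ as never ready. A ready path node sends only messages in $\Phi(U)\subseteq U$. Let $\tau$ be the number of the first step in which the exit edge is activated while $v_d$ is unready. Before time $\tau$, the ring keeps its value and its messages.

Consider the chain on $Q$ that chooses uniformly among $|U|+1$ operations: a send, or the reception of one of the messages in $U$. Let $h(q)$ be its mean hitting time of the $U$-classes from $q$. From every state there is a route to them of at most $K-1$ moves, each with probability at least $\beta/(K+1)$. Thus $0\le h\le H$.

Let $p:=1/|\mathcal E|$. Write $h_j(k)$ for $h$ evaluated at the state of $v_j$ at time $k$. Let $I_j(k)$ be the indicator that $v_j$ is unready. Before $\tau$, each of the $|U|+1$ operations on $v_j$ is performed by exactly $W$ feeder or sink edges. There are two cases.

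- If $v_j$ is unready, these edges contribute $-pW(|U|+1)\le-2pW$ to the mean change of $h_j$. Its two remaining edges contribute at most $2pH\le pW$.
- If $v_j$ is ready, it can become unready only through a message from an unready $v_{j-1}$.

Hence, with $\mathcal F_k$ denoting the history up to time $k$, on the event $k<\tau$ we have

$$\mathbb E[h_j(k+1)-h_j(k)\mid\mathcal F_k]\le-pW\,I_j(k)+pH\,I_{j-1}(k).\tag{5}$$

Put $\rho:=H/W\le1/5$, $t:=\lfloor\rho^{-d}\rfloor$, and

$$B_j:=p\,\mathbb E\Big[\sum_{0\le k<\min(t,\tau)}I_j(k)\Big].$$

Summing (5) gives $-H\le-WB_j+HB_{j-1}$, that is, $B_j\le\rho(B_{j-1}+1)$. Since $B_0\le pt$ and $p\le1/4$,

$$\mathbb P[\tau\le t]=B_d\le\rho^dpt+\frac{\rho}{1-\rho}\le\frac12.$$

If $\tau>t$, the ring still has the value $b\ne u$ at time $t$. Then $T\ge t+1>\rho^{-d}$. ∎

*Proof of Theorem 1.* Put $Z:=(K/\beta)^K$. Since $K\ge2$, condition (2) gives $4\le2^K\le Z\le N^\varepsilon$. It follows that

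$$K\le Z,\qquad H\le eZ\le Z^2,\qquad 4K8^K\le Z^5\le N,\qquad\beta^2\ge1/N.$$

Choose $W:=\lceil N^{1-7\varepsilon}\rceil$. Then $W/H\ge N^{1-9\varepsilon}$. By (4), $R\le N^{1-2\varepsilon}$ and $KR\le N^{1-\varepsilon}$. Choose $d:=N-R-W-1=N-o(N)$. For all sufficiently large $N$, Proposition 2 gives

$$\mathbb E[T]\ge\tfrac12N^{(1-9\varepsilon)d-3N^{1-\varepsilon}}\ge N^{(1-10\varepsilon)N}.$$

This proves the theorem. ∎

The slow executions in this proof are rare. When the algorithm does not depend on $N$, they can be made typical.

*Corollary* 1. Let Assumptions 1 and 2 hold, and let one algorithm solve consensus up to every size. Then there are $c>0$ and a sequence of rooted digraphs and inputs, with $n\to\infty$, on which $\mathbb P[T\ge2^{n^c}]\to1$.

*Proof.* Take $W=\lceil5H\rceil$, so that $R$ is constant. Form several copies of $\mathcal G(W,d)$ and identify their nodes $v_0$. Generate the activations by independent Poisson clocks of equal rate. Condition on the times and contents of all messages of $v_0$. The copies are then independent.

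The proof of Proposition 2 applies to each copy, if we count only its edges not incident to $v_0$ and regard $v_1$ as never ready. Thus there is an integer $C$ such that, for large $d$, each copy holds the value $b$ for $5^{d-1}$ steps with probability at least $d^{-C}$. With $d^{C+1}$ copies, some copy does so with probability at least $1-e^{-d}$. The total size is $n=O(d^{C+2})$. ∎

## III. A POLYNOMIAL-TIME CONSENSUS ALGORITHM

### A. Problem Formulation

*Problem* 2. Find a consensus algorithm with polynomial mean convergence time that exceeds the budget (2) by only a constant factor.

We call the following algorithm **FF**, for forest fire. Large values spread. Occasionally a node that hears a smaller value starts a fire, which resets the values it reaches. The rates are chosen so that a fire usually dies out before large values spread again.

Choose an integer $L\ge1$ and a probability $\theta\le1/2$ such that $\eta:=\theta^L$ satisfies

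$$\frac1{60N^3}\le\eta\le\frac1{30N^3}.\tag{6}$$

Node $i$ stores its value $x_i$, the smallest input $y_i$ it has heard of, and a bit $f_i$. It is *burning* if $f_i=1$. Initially $x_i$ and $y_i$ equal its input, and $f_i=0$.

When $(j,i)$ is activated, node $j$ sends $(x_j,y_j,f_j)$ and keeps its state. Node $i$ sets $y_i:=\min(y_i,y_j)$ and tosses a coin that shows heads with probability $\theta$.

Each node groups its receptions into cycles of length $3L$. At the last reception of a cycle it *acts* at level $\lfloor r/L\rfloor$, where $r$ is the length of the initial run of heads in that cycle. An action at level $\ell$ applies rule **(R$\ell$)** to the message just received.

**(R0)** If $f_j=1$ and $x_i>y_i$, set $f_i:=1$.

**(R1)** If $f_i=1$, set $x_i:=y_i$ and $f_i:=0$.

**(R2)** If $x_j>x_i$, set $x_i:=x_j$.

**(R3)** If $x_j<x_i$, set $f_i:=1$.

To find the level, a node stores its position in the cycle and one of four symbols: the run is unbroken, or it has ended at level 0, 1, or 2. Hence we may take

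$$K=24(M-m+1)^2L,\qquad\beta\ge\theta.\tag{7}$$

*Theorem* 2. Under Assumption 1, **FF** solves consensus up to size $N$. The final value is the input of a globally reachable node. On every rooted digraph with at most $N$ nodes, and for all inputs,

$$\mathbb E[T]=O(LN^{12}),$$

with an absolute implied constant.

For large $N$ and any $L\le\log N/\log\log N$, we may choose $\theta=(30N^3)^{-1/L}$. Then (7) gives $K\log(K/\beta)=O(\log N)$. Thus condition (2) is sharp up to a constant factor. For fair coins we obtain the following threshold.

*Corollary* 2. Let Assumptions 1 and 2 hold. Consider algorithms, one for each $N$, that use fair coins and solve consensus up to size $N$. A worst-case mean convergence time polynomial in $N$ requires

$$\log K\ge\log\log N-\log\log\log N-O(1),$$

and it is attained with $\log K\le\log\log N+O(1)$.

*Proof.* Theorem 1 with $\varepsilon=1/20$ requires $K\log(2K)>(\log N)/20$ for large $N$. For the upper bound, take $\theta=1/2$ and $L=\lceil\log(30N^3)\rceil$ in Theorem 2. ∎

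With fair coins, a state can send at most two different messages. So the corollary also holds when $K$ counts only the states.

### B. Preliminaries on Waiting Times

The levels of the actions are independent of one another and of the activations. A level is at least $\ell$ with probability $\eta^\ell$, for $0\le\ell\le3$.

An unfinished cycle has no influence on $x$, $y$, or $f$. We therefore let the *history* consist of the activated edges and the levels of completed actions. Future levels are independent of this history.

A *wait of level $\ell$* selects an edge on the basis of the history. It ends no later than the next action at level $\ell$ on a message along that edge. A *phase of level $\ell$* consists of at most $N$ successive waits of that level. The phase is *interrupted*, and ends at once, if any node acts at a higher level.

*Lemma* 4. Given any history, a wait of level $\ell$ has mean length at most $t_\ell:=6LN^2\eta^{-\ell}$. A phase of level $\ell\le2$ is interrupted with probability at most $1/10$.

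*Proof.* Let the receiver of the selected edge have in-degree $\delta$. Each of its cycles, including the current one, ends within mean time $3L|\mathcal E|/\delta$. Independently of its duration, the cycle ends on the selected edge and at level $\ell$ with probability at least $\eta^\ell/(2\delta)$. Wald's identity gives the first claim.

Any $t$ consecutive steps contain at most $t/(3L)+N$ actions. The mean number of actions in a phase is therefore at most

$$\frac{Nt_\ell}{3L}+N\le3N^3\eta^{-\ell}.$$

Each action has a higher level with conditional probability $\eta^{\ell+1}$. The probability of an interruption is thus at most $3N^3\eta\le1/10$. ∎

### C. Analysis of Convergence Time

*Proof of Theorem 2.* At all times, $x_i$ and $y_i$ are inputs of nodes that can reach $i$. The variable $y_i$ decreases to the smallest such input. While some $y_i$ differs from its limit, there is an edge whose activation brings one more node to its limit; such an edge lies on any path to $i$ from a node with that smallest input. Hence all $y_i$ become constant within mean time $N^3$. We start from this time.

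Order the strongly connected components so that edges between them point forward. The first component consists of the globally reachable nodes. We treat the components in this order.

Call the first component *settled* when none of its nodes is burning and all have a common value $v$. Call a later component settled when all earlier ones are settled, none of its nodes is burning, and all its values are $v$. By the rules, a settled component remains settled. Since $v$ is the input of a globally reachable node,

$$y_i\le v\quad\text{for all }i.\tag{8}$$

Let $\mathcal C$ be the first unsettled component. We describe an *attempt* to settle it from an arbitrary configuration. The attempt fails if one of its phases is interrupted.

*Stage 1: a phase of level 1.* While some node of $\mathcal C$ is burning, select one and wait until it applies **(R1)**. It then has $x_i=y_i$, so **(R0)** cannot ignite it again. After at most $N$ waits, no node of $\mathcal C$ is burning.

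*Stage 2: a phase of level 2.* No fire can start without an action at level 3. Let $u$ be the largest value in $\mathcal C$ and among its in-neighbors. While some node of $\mathcal C$ has a smaller value, there is an edge $(j,i)$ with $i\in\mathcal C$ and $x_j=u>x_i$. Wait for an action at level 2 on that edge. After at most $N$ waits, every value in $\mathcal C$ is $u$.

If $\mathcal C$ is the first component, or if $u=v$, the attempt has succeeded. Otherwise $u>v$, and we continue.

*Stage 3: one wait of level 3.* The variables $x,y,f$ in $\mathcal C$ do not change until an action at level 3 occurs on an edge entering $\mathcal C$. That action ignites its receiver. This stage cannot fail.

*Stage 4: a phase of level 0.* By (8), every node of $\mathcal C$ has $x_i=u>y_i$. Since $\mathcal C$ is strongly connected, at most $N$ waits for **(R0)** set all its nodes on fire.

*Stages 5 and 6.* Repeat Stages 1 and 2. Stage 5 resets every value in $\mathcal C$ to $y_i\le v$. Stage 6 then gives every node of $\mathcal C$ the value $v$, and $\mathcal C$ is settled.

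An attempt has at most five phases. By Lemma 4 it succeeds with probability at least $1/2$, and its mean length is at most $5Nt_2+t_3\le2t_3$. Both bounds hold given any history. Repeated attempts therefore settle $\mathcal C$ within mean time $4t_3$.

When all components are settled, all values and messages are constant. By (6),

$$\mathbb E[T]\le N^3+4Nt_3=O(LN^{12}).$$

This proves the theorem. ∎

*Remark* 1. The sender never changes its state in **FF**, so the algorithm uses the same form of communication as **QC**. Theorem 1 allows the sender to update, as surplus algorithms do. This extra ability therefore does not lower the threshold.

## IV. LOWER BOUND FOR QUANTIZED AVERAGING

### A. Problem Formulation

An algorithm *solves averaging up to size $N$* if the following holds almost surely, for every strongly connected digraph with at most $N$ nodes and all inputs: $T<\infty$, and each final value is the floor or the ceiling of the average input. We do not assume that the algorithm conserves any quantity.

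*Problem* 3. Find a lower bound on the worst-case mean convergence time that holds for all averaging algorithms with few states.

*Theorem* 3. Let Assumptions 1 and 2 hold, let $M-m\ge4$, and let $N$ be sufficiently large. Suppose that an algorithm solves averaging up to size $N$, with

$$K\le\tfrac16\log N,\qquad\beta\ge2^{-N^{1/3}}.$$

Then $\mathbb E[T]\ge N^{N/13}$ for some strongly connected digraph with at most $N$ nodes and some inputs.

Thus probabilities of order $N^{-3}$ allow fast consensus with a constant number of states, by Theorem 2 with $L=1$, but they do not allow fast averaging.

### B. Surplus Functions

Translate the values so that $m=0$. We use only the inputs $0$ and $4$, and restrict $Q$ to the states obtainable from them. Let $q_0$ be the initial state for input $0$.

For $P\subseteq Q$, a *surplus function* assigns a real weight $w$ to each state and each message so that:

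**(S1)** $w(q')+w(\sigma)\le w(q)$ whenever state $q$ can send $\sigma$ and become $q'$;

**(S2)** $w(q')\le w(q)+w(\sigma)$ whenever state $q$ can receive $\sigma$ and become $q'$;

**(S3)** $w(q_0)\le-1$, and $w(q)\ge0$ for all $q\in P$.

A receiver cannot refuse a message. Repeated receptions of $\sigma$ therefore contain a cycle of states, and summing **(S2)** around this cycle gives

$$w(\sigma)\ge0.\tag{9}$$

Likewise, if a node can send $\sigma$ arbitrarily often without receiving anything, then **(S1)** and (9) give $w(\sigma)=0$.

The next lemma says that a surplus function exists unless nodes with input $0$ can be moved into $P$ at no cost. Its proof is in the Appendix.

*Lemma* 5. For every $P\subseteq Q$, at least one of the following holds.

(1) There is a surplus function for $P$ with $|w|\le3^K$.

(2) There is an integer $a\in[1,3^K]$ with the following property. In a complete subgraph with at least $2K3^K$ nodes in each state, some feasible sequence of internal steps changes the multiset of states by removing $a$ copies of $q_0$ and adding $a$ states from $P$.

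### C. Analysis of Convergence Time

Put $\nu:=\lfloor N/12\rfloor$. Take a complete digraph $A$ with $\nu$ nodes, a set $B$ of $\nu$ nodes, and a path $v_1\to\dots\to v_\nu$. Add the following edges:

- from every node of $A\cup B$ to $v_1$;
- from every $v_j$ with $j<\nu$ to every node of $B$;
- from $v_\nu$ to every node of $A$.

This digraph is strongly connected.

Inside $A$, select a layer of $R:=4K12^K$ nodes. Give the input $4$ to half of this layer and to all nodes outside $A$. Give the input $0$ to the rest. The average is at least $8/3$, so all final values are at least $2$. The bound on $K$ gives, for large $N$,

$$R\le4KN^{3/5},\qquad(2R+K)3^K\le\nu/2,\qquad16\cdot6^K\le\nu.\tag{10}$$

Apply Lemma 1 to the selected layer, with $W=2K3^K$ and with $v_1$ as the outside node. Call the resulting configuration $z$. In $z$, the set $A$ contains at least $2K3^K$ nodes in each state, and its $\nu-R$ unselected nodes are still in state $q_0$.

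Consider a closed communicating class of configurations that is reachable from $z$. Within it, each node $i$ sends a single message $\sigma_i$. Let $Q_i$ be the set of states that $i$ takes in this class. All of them have value at least $2$. The set $Q_i$ is closed under sends and under receptions of the messages of the in-neighbors of $i$.

Call $i\in A$ *common* if another node of $A$ sends the same message. All but at most $K$ nodes of $A$ are common. Let $P$ be the union of the sets $Q_i$ over the common nodes.

*Lemma* 6. The set $P$ has a surplus function with $|w|\le3^K$.

*Proof.* Otherwise Lemma 5 (2) holds. Enlarge $A$ by between $6\nu$ and $9\nu$ new nodes, their number being a multiple of $a$. Give them the input $0$. Keep $A$ complete, and give the new nodes the same neighbors outside $A$ as the old ones. The enlarged digraph is strongly connected and has between $9\nu$ and $N$ nodes. Its input sum is $8\nu+2R<9\nu$, so its final values must be at most $1$.

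Produce $z$ on the old nodes. Then apply Lemma 5 (2) repeatedly, until the enlarged set $A$ contains the same multiset of states as in $z$, together with additional states from $P$. Its nodes are interchangeable, so we may relabel them and assume that the additional states belong to the new nodes. Leave these nodes idle, and bring the old nodes into the given closed class.

Each new node now has a state in $Q_i$ for some common node $i$. Since $i$ is common, $Q_i$ is closed under the messages of all old nodes of $A$, including $\sigma_i$. It is also closed under the message of $v_\nu$. Moreover, $v_1$ and every old node of $A$ already had an in-neighbor that sends $\sigma_i$.

By induction on the steps, every old or new node stays in its assigned set $Q_i$ forever. All values therefore remain at least $2$. This configuration was reached with positive probability, which contradicts correctness. ∎

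*Proof of Theorem 3.* Condition on the initial sequence that produces $z$, and restart time at zero. For each of the at most $2^K$ sets $P$ satisfying Lemma 5 (1), fix one surplus function.

First, much surplus must enter $A$ before convergence. Almost surely the execution enters a closed class. Let $w$ be the fixed function for its set $P$, which exists by Lemma 6. The total weight of the states in $A$ is at most $-\nu+2R3^K$ in $z$, and at least $-K3^K$ in the closed class. By **(S1)**, **(S2)** and (9), this total can increase only by the weights of messages from $v_\nu$. By (10), these weights must add up to at least $\nu/2$.

The final message of $v_\nu$ has weight zero, since it can be sent repeatedly. Hence this entire amount is delivered before convergence.

Second, surplus enters $A$ slowly. Fix any one of the chosen functions $w$, and put $t:=\nu^{\nu-2}$. Let $F_j$ be the mean total weight sent along $(v_j,v_{j+1})$ in the first $t$ steps. Clearly $F_1\le3^Kt$.

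For $2\le j<\nu$, the node $v_j$ has one incoming edge and $\nu+1$ outgoing edges. The outgoing edges carry equal mean weights, because the sender does not know which edge is activated. Therefore **(S1)** and **(S2)** give

$$(\nu+1)F_j\le F_{j-1}+2\cdot3^K.$$

It follows that $F_{\nu-1}\le2\cdot3^K$. Thus $v_\nu$ sends mean total weight at most $4\cdot3^K$ in the first $t$ steps.

By (9) and Markov's inequality, this weight reaches $\nu/2$ with probability at most $8\cdot3^K/\nu$. A union bound over the chosen functions, together with (10), shows that convergence occurs within $t$ steps with probability at most $1/2$. Removing the conditioning by (1), we obtain

$$\mathbb E[T]\ge\tfrac12(\beta/N)^{2R}\,\nu^{\nu-2}.$$

Since $R\log(N/\beta)=o(N)$, the right side is at least $N^{N/13}$ for large $N$. ∎

## V. CONCLUSIONS

We have determined, to first order, the number of bits needed for polynomial-time gossip consensus on rooted digraphs, when a size bound is known and messages must eventually become constant. With fair coins and a fixed input range, the threshold is $(1+o(1))\log\log N$ bits. With a fixed fraction fewer bits, no algorithm improves the leading exponent of **QC**. For averaging, we have shown that every small algorithm transports a nonnegative surplus, and is slow on some digraph for that reason.

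Three questions remain open. Our lower bounds do not cover algorithms whose messages keep changing after their values agree. We have no matching upper bound for averaging. Finally, the exponent in Theorem 2 has not been optimized, and the best running time at the memory threshold is unknown.

## APPENDIX

*Proof of Lemma 1.* Order the states as $q_1,q_2,\dots$, beginning with the two initial states, so that each later state is obtained from earlier ones. Suppose that every layer has at least $4c$ nodes in each of $q_1,\dots,q_t$, where $c=4^{K-t+1}W$. This holds initially for $t=2$.

If $q_{t+1}$ results from a send, let $c$ suitable nodes of each layer send to nodes outside the layers. If it results from a reception, let $c$ suitable nodes of each layer receive the required message from $c$ suitable nodes of its parent. Each layer supplies at most $c$ receivers and $2c$ senders, so all these nodes can be chosen distinct.

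Afterwards every layer has at least $c$ nodes in each of $q_1,\dots,q_{t+1}$, which is the hypothesis for $t+1$. At the end, every state has at least $W$ copies in each layer. The number of steps per layer is at most $4^{K-1}W(1+\frac14+\cdots)\le4^KW$. ∎

*Proof of Proposition 1.* We combine the interval argument of [1] with voter-model duality [18]. As in [1], the smallest interval containing all values never grows, and it can shrink at most $M-m$ times.

Fix a window of $t$ steps that starts without consensus. From each node, trace a walk backward in time: when the activated edge is $(j,i)$ and the walk is at $i$, it moves to $j$. Under **QC**, a receiver can hold the window's initial maximum after an update only if the sender held it. The same is true of the minimum. Hence, if all walks have merged by the start of the window, the two extremes cannot both survive it.

Any two nodes have backward paths to a common node. Choose them with the least total length. They then meet only at their endpoint and have total length less than $N$. Each jump of a pair of unmerged walks takes mean time at most $N^2$, and is uniform among at most $2N$ edges. From any positions, the walks therefore meet within $N$ jumps with probability at least $(2N)^{-N}$. Their mean meeting time is at most $N^3(2N)^N$.

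Take $t=N^5(2N)^N$. By Markov's inequality and a union bound over pairs, all walks merge with probability at least $1/2$. Each shrinkage thus takes mean time at most $2t$. ∎

*Proof of Lemma 5.* Use one coordinate for each state and each message, with unit vectors $e_q$ and $e_\sigma$. Consider the following vectors $g$:

- $e_{q'}+e_\sigma-e_q$ for each possible send;
- $e_{q'}-e_\sigma-e_q$ for each possible reception;
- $-e_q$ for each $q\in P$.

They have Euclidean norm at most $\sqrt3$, and the dimension is at most $2K$. By Hadamard's inequality, every minor of the matrix formed by these vectors and $e_{q_0}$ has absolute value at most $3^K$.

Suppose first that $-e_{q_0}$ is not in the cone generated by the vectors $g$. By Farkas' lemma, the system consisting of $w(q_0)\le-1$ and all inequalities $w\cdot g\le0$ has a solution. This system is exactly **(S1)**–**(S3)**. It has a basic solution, obtained by solving a nonsingular square subsystem with equality and setting the other coordinates to zero. Cramer's rule gives $|w|\le3^K$, which proves (1).

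Otherwise, Carathéodory's theorem and Cramer's rule give an integer relation

$$a\,e_{q_0}+\sum_gn_g\,g=0,\qquad1\le a\le3^K,\quad0\le n_g\le3^K,$$

in which at most $2K$ of the $n_g$ are nonzero. The message coordinates show that each message is sent as often as it is received, so the sends and receptions can be paired. There are at most $2K3^K$ of them in total. We can therefore assign them to distinct nodes in the required states, and perform each pair as one step.

The state coordinates show that these steps remove $a$ copies of $q_0$ and add only states from $P$. The number of nodes is unchanged, so exactly $a$ states are added. This proves (2). ∎
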